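# On the concentration of sparse Gaussian projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Theorem 1 of Abdolhosseini Moghadam and Radha asserts that an $m\times n$ matrix with $d=O(\log\frac nk)$ Gaussian entries per column preserves the squared norm of a $k$-sparse signal within a factor $1\pm\epsilon$, except with probability $2e^{-mc_0(\epsilon)}$. We give a short proof of this bound with $c_0=\frac{d}{2m}(\epsilon-\ln(1+\epsilon))$, for every signal and every placement of the non-zeros. This proves the theorem as literally quantified, with $c_0$ chosen after the signal and the dimensions. The stronger reading, in which $c_0$ depends on $\epsilon$ alone, is false: for uniformly placed non-zeros and $m$ of order $k\log\frac nk$, it fails for every $k$-sparse signal once $k$ is large. For uniform placement, $m\ge\max\{k,ed\}$ and $\epsilon\le1$, we find the true exponent of every signal, up to constants depending on $\epsilon$.**

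Keywords: Compressed sensing, sparse random projections, concentration of measure

## I. INTRODUCTION

Dense Gaussian projection matrices have the Restricted Isometry Property (RIP-2) because they preserve the norm of each fixed signal except with probability exponentially small in the number of samples $m$ [2]. Sparse matrices are much cheaper to apply, so one would like the same estimate for them. The main theorem of [1] asserts it for matrices with exactly $d=O(\log\frac nk)$ Gaussian entries per column.

Our task is to prove that theorem simply. **If its constant is required to be independent of the dimensions, the theorem is false, so we cannot prove it in that form.** We prove the literal form, disprove the dimension-free form, and identify the exponent that should replace $m$.

The argument in [1] treats the two tails separately. It uses graph expansion, the smallest non-zero coefficient of the signal and a truncated Taylor series. Our proof needs none of these, and handles both tails with one use of the concavity of the logarithm. It is the chi-square computation of Dasgupta and Gupta [3], applied to a weighted sum. Such weighted sums already appear in [1], [5] and [6]. A bound of the same order follows by quoting the Laurent–Massart inequality [4], so we claim no novelty for that order. The proof below quotes no concentration inequality.

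The closest work on the limits of such bounds is by Fandina, Høgsgaard and Larsen [6]. For independent Bernoulli–Gaussian entries and flat signals, they show that a crowded row combined with a large Gaussian value can cause failure. Our counterexample uses the same mechanism. For $\pm1$ entries, sparse projections were analyzed by Kane and Nelson [7], and tight bounds in terms of $\|x\|_\infty/\|x\|_2$ are due to Jagadeesan [8]. We have not found in earlier work the signal-by-signal exponent given here for the matrices of [1].

Section II fixes the model and the two readings of the theorem. Section III contains the short proof. Section IV gives the counterexample and the true exponent. Section V turns to RIP-2, and Section VI concludes.

## II. A FRAMEWORK FOR SPARSE GAUSSIAN PROJECTIONS

We keep the notation of [1]. For $\boldsymbol P\in\mathbb R^{m\times n}$, let $\omega_i\subseteq[n]$ be the support of row $i$ and $\Omega_j\subseteq[m]$ the support of column $j$. Throughout, $|\Omega_j|=d\ge1$. We call $(\Omega_1,\dots,\Omega_n)$ the *pattern*. Given the pattern, the non-zero entries are independent $N(0,1/d)$ variables. The pattern is *uniform* if the $\Omega_j$ are independent, uniformly random $d$-subsets of $[m]$. This is how we read the "random indices" of [1].

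For $x\ne0$ and $\epsilon>0$, write $y=\boldsymbol Px$, $k=\|x\|_0$ and

$$F_\epsilon(x)=\Pr\left(\left|\|y\|_2^2-\|x\|_2^2\right|\ge\epsilon\|x\|_2^2\right).$$

By scaling, we assume $\|x\|_2=1$. Define

$$h(\epsilon)=\tfrac12\left(\epsilon-\ln(1+\epsilon)\right),$$

which is positive for $\epsilon>0$ and at least $\epsilon^2/4-\epsilon^3/6$.

Theorem 1 of [1] takes $d=O(\log\frac nk)$ and a sufficiently large $m=O(k\log\frac nk)$ with $m\ge de^{1+\epsilon}$. It asserts that for any $x$ there exists a constant $c_0(\epsilon)$ with

$$F_\epsilon(x)\le2e^{-mc_0(\epsilon)}.\tag{1}$$

There are two readings.

- *Literal reading.* The constant is chosen after the signal and the dimensions. This is the order of the quantifiers in [1], and the constant in its equation (19) does depend on $x$. Mere existence is then a weak statement, and what matters is the size of $c_0$.
- *Dimension-free reading.* The constant depends only on $\epsilon$ and on the constants hidden in the $O$-notation. This is the form that [1] needs in order to deduce RIP-2 from [2].

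## III. A SHORT PROOF OF CONCENTRATION

**Theorem 1.** ***For every pattern, every $x\neq0$ and every $\epsilon>0$,***

$$F_\epsilon(x)\le2e^{-d\,h(\epsilon)}.$$

***In particular, (1) holds with $c_0=h(\epsilon)\,d/m$, with no restriction on $k$.***

*Proof:* Fix the pattern. The samples $y_i$ are then independent centered Gaussians with variances $\lambda_i=\|x_{\omega_i}\|_2^2/d\le1/d$. Each index $j$ lies in exactly $d$ of the sets $\omega_i$, so $\sum_i\lambda_i=1$.

Let $r>0$ satisfy $r\lambda_i\le1$ for all $i$. The choice $r=d$ always does. For $a>0$ put $u=1-1/a$. Concavity of the logarithm gives

$$1-u\theta=(1-\theta)+\theta/a\ge a^{-\theta}\qquad(0\le\theta\le1).$$

Taking $\theta=r\lambda_i$,

$$E\,e^{ur\|y\|_2^2/2}=\prod_{i}(1-ur\lambda_i)^{-1/2}\le\prod_i a^{r\lambda_i/2}=a^{r/2}.$$

Since $ua=a-1$, Markov's inequality yields

$$\Pr\left(u\|y\|_2^2\ge ua\right)\le a^{r/2}e^{-r(a-1)/2}=e^{-r\,h(a-1)}.$$

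For $a=1+\epsilon$ this is the upper tail. For $a=1-\epsilon>0$ we have $u<0$, so it is the lower tail, and $h(-\epsilon)\ge h(\epsilon)$ because $\ln\frac{1+\epsilon}{1-\epsilon}\ge2\epsilon$. For $\epsilon\ge1$ the lower tail has probability zero. Hence, for the fixed pattern,

$$F_\epsilon(x)\le2e^{-r\,h(\epsilon)}\qquad\text{whenever }\ r\max_i\lambda_i\le1.\tag{2}$$

Take $r=d$ and, if the pattern is random, average over it. ■

This proves the literal reading. It also proves the dimension-free reading when $d$ is at least a fixed fraction of $m$. We show next that nothing better holds uniformly over signals.

## IV. NECESSARY AND SUFFICIENT CONDITIONS ON THE EXPONENT

We use one elementary estimate. If $g\sim N(0,1)$ and $t\ge0$, then integrating the density over $\sqrt t\le|g|\le\sqrt t+1$ gives

$$\Pr(g^2\ge t)\ge\sqrt{2/\pi}\;e^{-(\sqrt t+1)^2/2}\ge\sqrt{2/\pi}\;e^{-t-1}\ge\tfrac14e^{-t}.\tag{3}$$

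This already refutes the dimension-free reading. Take a unit signal with exactly $k$ non-zeros and $x_1^2\ge\frac12$. For any pattern, a sample $y_i$ with $i\in\Omega_1$ has variance at least $1/(2d)$. Therefore

$$F_\epsilon(x)\ge\Pr(y_i^2\ge1+\epsilon)\ge\tfrac14e^{-2(1+\epsilon)d}.\tag{4}$$

Thus (1) forces $mc_0\le2(1+\epsilon)d+\ln8$, which is impossible for a fixed $c_0>0$ when $m/d\to\infty$. The exponent in Theorem 1 is therefore optimal at every sparsity level, up to a factor depending on $\epsilon$. Since (4) holds for every pattern, conditioning on expansion cannot help.

The faulty step in [1] is the passage to its equation (10). The Markov bound in its equation (8) requires $t\ge0$. The value substituted is $t=\frac d2-\frac m{2(1+\epsilon)}$, which is negative under the hypothesis $m\ge de^{1+\epsilon}$.

One might hope to rescue (1) for signals whose energy is spread out. To settle this, assume $m\ge ed$, as in [1], and set $L=\ln(m/d)\ge1$. Relabel the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. Let $s_N=\sum_{j\le N}x_j^2$, with $s_N=1$ for $N\ge k$, and define

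$$R=R(x)=\min_{N\ge1}\left\{(N-1)L+\frac d{s_N}\right\}.\tag{5}$$

The first term is the cost of bringing the $N$ largest coefficients into one row. The second is the cost of making that sample large.

**Theorem 2.** ***If the pattern is uniform and $m\ge ed$, then for every $x\ne0$ and $\epsilon>0$,***

$$F_\epsilon(x)\ge\tfrac14e^{-(1+\epsilon)R}\qquad\textbf{and}\qquad d\le R\le d+2\sqrt{dkL}.$$

*Proof:* Let $N\le k$ attain the minimum in (5), and let $i$ be the smallest element of $\Omega_1$. With probability $(d/m)^{N-1}=e^{-(N-1)L}$, the index $i$ also lies in $\Omega_2,\dots,\Omega_N$. Given such a pattern, $y_i$ has variance at least $s_N/d$. By (3), $y_i^2\ge1+\epsilon$ then has probability at least $\frac14e^{-(1+\epsilon)d/s_N}$. Multiplying the two probabilities proves the first claim.

The bound $R\ge d$ follows from $s_N\le1$. For the last bound, note that $s_N\ge\min\{1,N/k\}$, so $d/s_N\le d+dk/N$. Now take $N=\lceil\sqrt{dk/L}\,\rceil$ in (5). ■

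When $d=O(\log\frac nk)$ and $m$ has order $k\log\frac nk$, we have $kd\le Bm$ for a constant $B$. Theorem 2 then gives

$$\frac Rm\le\frac Bk+2\sqrt{\frac{B\ln m}{m}}\longrightarrow0\qquad(k\to\infty).$$

Consequently, for fixed $\epsilon$ and $c_0>0$ and all large $k$, inequality (1) fails for *every* signal with $k$ non-zeros.

The next theorem shows that (1) becomes true when $m$ is replaced by $R$. Its proof splits the signal into its largest coefficients and the rest, a standard device (see [11], [12]).

**Theorem 3.** ***If the pattern is uniform, $m\ge\max\{k,ed\}$ and $0<\epsilon\le1$, then for every $x$ with $k\ge1$ non-zeros,***

$$F_\epsilon(x)\le2e^{-h(\epsilon)R/84}.$$

*Proof:* Let $N=\lceil R/(2L)\rceil$, so that $(N-1)L<R/2\le NL$. By (5), $d/s_N>R/2$. We claim that

$$\Pr\left(\max_i\|x_{\omega_i}\|_2^2>21s_N\right)\le e^{-R/2}.\tag{6}$$

Outside this event all $\lambda_i\le42/R$, so (2) applies with $r=R/42$. Given (6), we obtain

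$$F_\epsilon(x)\le2e^{-h(\epsilon)R/42}+e^{-R/2}\le3e^{-h(\epsilon)R/42}.$$

The theorem follows because $F_\epsilon(x)\le\sqrt{F_\epsilon(x)}$.

It remains to prove (6). If $N\ge k$, the event is empty, so assume $N<k$. We first bound $s_N$ from below. Let $M$ attain the minimum in (5). Then $(M-1)L<R\le2NL$, so $M\le2N$. Also $d/s_M\le R\le2NL$. Hence

$$s_N\ge\frac{s_{2N}}2\ge\frac{s_M}2\ge\frac d{4NL},\qquad\text{and also}\qquad s_N\ge\frac Nk\ge\frac Nm.$$

Multiplying these bounds and using $L\le e^{L/2}$ gives $s_N^2\ge e^{-L}/(4L)\ge\frac14e^{-3L/2}$. Thus $s_N\ge\frac12e^{-3L/4}$.

Now fix a row $i$ and put

$$Z=\sum_{j>N}\frac{Nx_j^2}{s_N}\,\mathbf 1\{i\in\Omega_j\},\qquad\text{so that}\qquad\|x_{\omega_i}\|_2^2\le s_N\left(1+\frac ZN\right).$$

The summands are independent and lie in $[0,1]$, and $EZ\le Ne^{-L}/s_N\le2Ne^{-L/4}$. By convexity, $e^{Lz/4}\le1+ze^{L/4}$ for $z\in[0,1]$. Therefore

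$$E\,e^{LZ/4}\le\exp\left(e^{L/4}EZ\right)\le e^{2N},\qquad\Pr(Z\ge20N)\le e^{2N-5NL}\le e^{-3NL}.$$

The number of rows is $m=de^L\le e^{d/2+L}\le e^{2NL}$, since $d\le R\le2NL$. A union bound over the rows gives probability at most $e^{-NL}\le e^{-R/2}$, which is (6). ■

Under the hypotheses of Theorem 3, inequality (1) therefore holds if $mc_0\le h(\epsilon)R/84$, and holds only if $mc_0\le(1+\epsilon)R+\ln8$.

For example, a signal with a constant share of its energy in one coefficient has $R=\Theta(d)$. A signal with $k$ non-zeros of equal magnitude has $R\ge2\sqrt{dkL}-L$, by the arithmetic–geometric mean inequality. For fixed $d$ and $\epsilon\le1$, with $k\le m=O(k)$ and $k\to\infty$, its failure probability is thus $\exp(-\Theta(\sqrt{m\ln m}))$.

## V. RESTRICTED ISOMETRY PROPERTY

RIP-2 of order $k$ with constant $\delta_k<1$ requires $\|\boldsymbol Px\|_2^2<2$ for all unit signals with at most $k$ non-zeros. Chandar [9] and Nelson and Nguyễn [10] proved that matrices with RIP-2 and few rows cannot have very sparse columns. For small constant distortion, $m=O(k\log\frac nk)$ and $2\le k<n/\mathrm{polylog}\,n$, the bound of [10] is $\Omega(k\log\frac nk)$ non-zeros per column. This already contradicts the RIP-2 claim of [1] for large $k$ in that range.

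For the present ensemble there is a direct argument, which also covers $k=\Theta(n)$. As in [9], the idea is to align the signal with one row.

**Theorem 4.** ***Fix $A,B>0$ and let $n\to\infty$. Suppose that the pattern is uniform, $4A\le k\le n$, $d\le A\ln\frac{en}k$ and $m\le Bk\ln\frac{en}k$. Then, with probability tending to one, $\boldsymbol P$ does not have RIP-2 of order $k$ with any $\delta_k<1$.***

*Proof:* Put $q=en/k$. By passing to subsequences, we may assume that $q$ is bounded or that $q\to\infty$.

If $q$ is bounded, so is $d$. By (3), the $n$ independent columns each have squared norm at least $2$ with probability at least $\frac14e^{-2d}$. With probability tending to one, some column does, and the corresponding basis vector violates RIP-2.

Suppose $q\to\infty$. The entries of the first row are independent. By (3), each satisfies $\boldsymbol P_{1,j}^2\ge\frac{\ln q}{2d}\ge\frac1{2A}$ with probability at least $\frac d{4m\sqrt q}$. The number of entries with $\boldsymbol P_{1,j}^2\ge\frac1{2A}$ is therefore binomial, with mean at least

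$$\frac n{4m\sqrt q}\ge\frac{\sqrt q}{4eB\ln q}\longrightarrow\infty.$$

With probability tending to one, there are at least $\lceil4A\rceil$ of them, and $\lceil4A\rceil\le k$. Let $x$ be the unit vector proportional to the first row on $\lceil4A\rceil$ of these entries and zero elsewhere. Then $\|\boldsymbol Px\|_2^2\ge y_1^2\ge\lceil4A\rceil/(2A)\ge2$. ■

## VI. CONCLUSION

One concavity inequality proves the concentration bound of [1] with exponent $d\,h(\epsilon)$, for every pattern and every signal. Up to a factor depending on $\epsilon$, no larger exponent holds for all $k$-sparse signals. For uniform patterns with $m\ge\max\{k,ed\}$ and $\epsilon\le1$, the true exponent of each signal is $R(x)$, up to constants depending on $\epsilon$. In the regime of [1] this is $o(m)$ as $k\to\infty$, so the dimension-free form of its theorem is false, and RIP-2 fails as well. We have not examined the isolation and alignment results of [1].
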